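\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\F}{\mathcal F}
\newcommand{\Pj}{\mathcal P}

\begin{document}

\title{\textbf{PANEL COINTEGRATION WITH GLOBAL TRENDS OF ARBITRARY STRENGTH AND UNKNOWN NUMBER}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies inference on the slope of a cointegrated panel with endogenous regressors and latent global trends. Bai, Kao and Ng obtained $\sqrt nT$ consistent, mixed normal estimators under strong trends, cross-sectionally independent errors and a sequential limit. We remove all three conditions. We propose a low-frequency fully-modified (LFM) estimator whose $t$ statistics are asymptotically standard normal uniformly over the strength and persistence of the trends. Their number is never estimated and may diverge slowly. With $r$ trends the error is of order $\sqrt r/(\sqrt nT)$, which is the minimax rate. In the setting of Bai, Kao and Ng, the asymptotic variance is no larger than that of weighted fully-modified least squares with observed trends, and this remains so however weak the loadings are.

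\medskip\noindent\textit{JEL Classification}: C13; C33
\end{abstract}

\section{Introduction}

This paper deals with cointegrating regressions in large panels whose units share unobserved trends. The question is whether standard inference at the rate $\sqrt nT$ survives when nothing is known about the number or the strength of those trends. We show that it does, and that no asymptotic precision is lost relative to observing them.

The reference result is due to Bai, Kao and Ng (2009), hereafter BKN. They estimate the slope and the trends jointly by least squares, which gives the Cup estimator. Their Theorems 1--3 show that, after a bias correction, it is $\sqrt nT$ consistent and mixed normal. The loadings must have a nonsingular limiting second moment, and the number of trends must be known or consistently estimated. The idiosyncratic errors must be independent across units. The limit is sequential, and the correction requires $\liminf\log T/\log n>1$.

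Later work on integrated panels keeps the strong loadings. Huang, Jin, Phillips and Su (2021) give a joint limit theory with latent groups and additional stationary factors. Peng, Su, Westerlund and Yang (2021) allow factors of unknown number and order of integration, with errors independent of the regressors. Weak factors have mostly been studied with stationary regressors in mind. Beyhum and Gautier (2023) and Chen and Freeman (2026) obtain normality under relaxed lower bounds on strength. Armstrong, Weidner and Zeleneev (2022) need no lower bound, but they assume strict exogeneity and widen the interval by a worst-case bias.\footnote{Their allowance for bias is of order $(\sqrt n+\sqrt T)\|A\|$, where the weights satisfy $\langle A,X\rangle=1$. The nuclear norm of a panel $X$ of random walks is $O_p(\sqrt nT\log T)$. The allowance then exceeds $1/(\sqrt nT)$ by a factor of order at least $(\sqrt n+\sqrt T)/\log T$.} Zhu (2019) shows in a stationary model that intervals which are valid under weak factors cannot match the strong-factor intervals.

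We find that integrated panels behave differently. Theorem \ref{main} gives a centered normal limit with no condition on the loadings. It allows endogeneity and weak cross-sectional correlation of unknown form, under a joint limit in which $n/T$ may diverge. Theorem \ref{eff} shows that in the BKN setting the variance is at most theirs. We know of no earlier centered normal limit at this rate that is uniform over trend strength. A new estimator is needed, because the Cup estimator is not even $\sqrt nT$ consistent uniformly (Proposition \ref{cup}).

The idea is that a trend causes bias only if it is left in both the instrument and the residual. The bias is governed by the product of the two leftovers, which has to be $o(\sqrt n)$. A stochastic trend in the regressors is visible in their differences at all frequencies, and can be reduced to size $n^{1/4-\delta}$ for some $\delta>0$. A trend in the residual needs to be removed only at a few low frequencies. There the noise is almost white, so the trend can be reduced to size about $n^{1/4}$.

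Several ingredients are borrowed. Low-frequency transforms are used by M\"uller and Watson (2008) and Phillips (2014), and time-compressed panels by Ng and Gospodinov (2026). Principal components of differences come from Bai and Ng (2004), and defactored instruments from Norkut\.e et al.\ (2021). Reducing the factor term to a small low-rank matrix is in the spirit of Robertson and Sarafidis (2015) and Higgins (2021). Moon and Weidner (2018) estimate slopes by minimizing a nuclear norm, and Avarucci and Zaffaroni (2019) suppress factors by weighting instead of counting them. The endogeneity correction is that of Phillips and Hansen (1990). Sample splitting with a product of errors is familiar from Chernozhukov et al.\ (2018).

Section 2 sets out the model. Section 3 constructs the estimator and states the main results. Section 4 treats optimality and scope, and Section 5 concludes. All proofs are in the appendix.

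\section{The Model}

For $i=1,\dots,n$ and $t=1,\dots,T$, let
\[
y_{it}=x_{it}'\beta^0+\gamma_{it}+u_{it},\qquad x_{it}=x_{i,t-1}+\varepsilon_{it},
\]
where $x_{it}$ has fixed dimension $k$ and $x_{i0}$ is observed. In terms of $n\times T$ matrices,
\[
Y=\sum_{a=1}^k\beta_a^0X_a+\Gamma+U.
\]
BKN take $\Gamma=\Lambda F'$, with loadings $\Lambda$ and I(1) trends $F$. Stack the $n$ errors and the $n$ increments of each regressor as $w_t=(u_t',\varepsilon_{1t}',\dots,\varepsilon_{kt}')'$, and suppose that
\[
w_t=\sum_{j\ge0}\Pi_jv_{t-j}+\sum_{j\ge0}B_jg_{t-j}.
\]
Here $g_t$ is an $r$-vector of common shocks, $r\ge1$, and $v_t$ collects the idiosyncratic $(k+1)$-vectors $v_{1t},\dots,v_{nt}$. The coefficients are nonrandom. Put $\Pi=\sum_j\Pi_j$ and $B=\sum_jB_j$. Their blocks of $n$ rows are $\Pi^a$ and $B^a$, $a=0,\dots,k$, where block $0$ belongs to $u_t$.

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $s_1\ge s_2\ge\cdots$ are singular values. We write $\langle A,G\rangle=\tr(A'G)$ and $\sk A=(A-A')/2$. The projection on the columns of $z$ is $\Pj_z$, and $M_z=I-\Pj_z$. The $T\times T$ matrix $L$ has entries $L_{st}=1\{s\le t\}$, and $\Delta X_a$ is the matrix of increments of $X_a$. The letters $c,C$ denote positive constants. Limits are taken as $n\to\infty$ with $T=T_n$. The estimator will use $m$ frequencies and a shrinkage parameter $\ell$.

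\begin{assu}\label{a1}
$\rank\Gamma\le r$, $E\|x_{i0}\|^2\le C_0$, and $(\Gamma,\{x_{i0}\},\{g_t\})$ is independent of $\{v_t\}$.
\end{assu}

\begin{assu}\label{a2}
(a) All the vectors $v_{it}$ and $g_t$ are independent, with mean zero and identity covariance. Their entries have fourth moments at most $C_0$. (b) The smallest singular value of $\Pi$ is at least $1/C_0$. (c) For some $\alpha>1$, all $p\ge0$ and all complex $z$ with $|z|=1$,
\[
\Big\|\sum_{j\ge p}\Pi_jz^j\Big\|+n^{-1/2}\Big\|\sum_{j\ge p}B_jz^j\Big\|_F\le C_0(p+1)^{-\alpha}.
\]
\end{assu}

\begin{assu}\label{a3}
(a) $\liminf\log T/\log n>\alpha/(2\alpha-1)$. (b) $r^2/m\to0$, $\log m=o(\log\ell)$ and $\log\ell=o(\log n)$.
\end{assu}

Everything except $k$, $\alpha$ and $C_0$ may change with $n$. Results under these assumptions are therefore uniform over the designs that satisfy them.

Assumption \ref{a1} puts no upper or lower bound on the singular values of $\Gamma$. It allows $\Gamma$ to be related in any way to the common part of the regressors, which may itself be strong, weak or absent. Assumption \ref{a2} lets the error of one unit be correlated with the errors and regressors of others. If each unit depends only on its own innovations and on $g_t$, part (c) follows from unit-by-unit summability with weights $(1+j)^\alpha$, the type of condition used by BKN. Their proofs treat the units as independent given the trends. Our separation of $v_t$ from $g_t$ and $\Gamma$ is an explicit version of this.

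The bound in Assumption \ref{a3}(a) is below one for every $\alpha>1$. With geometrically decaying coefficients it permits $n\le T^{2-\epsilon}$ for any $\epsilon>0$. There is no upper bound on $T$. Part (b) can be met whenever $r=n^{o(1)}$. For example, $m=\lceil\log^2n\rceil$ and $\ell=\exp\sqrt{\log n}$ cover every $r=o(\log n)$.

Let $\Omega_i$ be the $(k+1)\times(k+1)$ submatrix of $\Pi\Pi'$ for unit $i$, with blocks $\Omega_{ui}$, $\Omega_{\varepsilon ui}$ and $\Omega_{\varepsilon i}$. Its eigenvalues lie in $[C_0^{-2},C_0^2]$. Define
\begin{equation}\label{rho}
\rho_i=\Omega_{\varepsilon i}^{-1}\Omega_{\varepsilon ui},\qquad
\sigma_i^2=\Omega_{ui}-\Omega_{\varepsilon ui}'\rho_i,
\end{equation}
and put $\bar\Omega=n^{-1}\sum_i\Omega_{\varepsilon i}$ and $\Xi=n^{-1}\sum_i\sigma_i^{-2}\Omega_{\varepsilon i}$.

The last assumption describes the BKN setting, apart from their condition on the loadings. It is used only to compare variances.

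\begin{assu}\label{a4}
(a) $r$ is fixed and $\Gamma=\Lambda F'$, where $F_t=\sum_{s=1}^t\eta_s$ and $\eta_t=\sum_{j\ge0}\Upsilon_jg_{t-j}$. The $r\times r$ matrices $\Upsilon_j$ are fixed, $\sum_jj\|\Upsilon_j\|<\infty$, and $\sum_j\Upsilon_j$ is nonsingular. (b) The entries of $\Pi\Pi'$ that link different units are zero.
\end{assu}

\section{Estimation}

We first record the benchmark variances and show why the Cup estimator cannot be used. We then construct a preliminary estimator and its fully-modified version.

\subsection{The benchmark when $F$ is observed}

Under Assumption \ref{a4}, let $e_T=T^{-2}\|LM_F\|_F^2$. By the functional central limit theorem, $e_T$ converges in distribution to a positive functional $e_\infty$ of the limiting trends. If $F$ is observed, the fully-modified estimator of BKN has as its asymptotic variance the limit of
\[
\Sigma_{BKN}=e_T^{-1}\,\bar\Omega^{-1}\Big(\frac1n\sum_i\sigma_i^2\Omega_{\varepsilon i}\Big)\bar\Omega^{-1}.
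\]
With strong loadings, the variance in their Theorems 1--3 reduces to the same limit.\footnote{In their notation, the processes $Q_i$ are independent and centered given the trends, $E(\int Q_iQ_i'|C)=e_\infty\Omega_{\varepsilon i}$, and $\Omega_{u.bi}=\sigma_i^2$. Their adjustment involving $a_{ik}$ is a projection of rank $r$ across units. Under Assumption \ref{a1}, its effect on the idiosyncratic components has average second moment $O(r/n)$.} Weighting the units by $\sigma_i^{-2}$ gives the oracle variance
\[
\Sigma_{or}=e_T^{-1}\Xi^{-1}\le\Sigma_{BKN},
\]
by the Gauss--Markov inequality. If the $\Omega_{\varepsilon i}$ are equal, the ratio of the two is the harmonic mean of the $\sigma_i^2$ divided by their arithmetic mean.

\subsection{Weak trends and the Cup estimator}

The Cup estimator minimizes $\|Y-\sum_a\beta_aX_a-G\|_F$ over $\beta$ and matrices $G$ of rank at most $r$.

\begin{prop}\label{cup}
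Let $k=r=1$ and $x_{it}=F_t+\xi_{it}$, where $F,\xi_1,\dots,\xi_n$ are independent standard Gaussian random walks started at zero. Let the $u_{it}$ be iid $N(0,1)$ and independent of them, and let $\gamma_{it}=sF_t/(\sqrt nT)$. For every $c>0$,
\[
\lim_{s\to\infty}\limsup_{n,T\to\infty}P\big(\sqrt nT|\hat\beta_{Cup}-\beta^0|\le c\big)=0.
\]
\end{prop}

In this example the number of trends is correct and the bias term of BKN is zero. The trend is too weak for least squares to find, but strong enough to move the slope by many standard errors.

\subsection{A low-frequency estimator}

Let $T_0=\lfloor T/m\rfloor$ and $S=T-T_0+1$. The first $T_0$ periods are a training sample. Let $\Phi$ be the $T\times m$ matrix with orthonormal columns
\[
\phi_j(t)=\sqrt{2/S}\,\sin\{\pi j(t-T_0)/S\}\,1\{t>T_0\},\qquad j=1,\dots,m.
\]
Put $\tilde Y=Y\Phi$, $\tilde X_a=X_a\Phi$ and $K=\Phi'L\Phi/T$.

\paragraph{Step 1.} Let $Q_a$ project orthogonally to the first $\lfloor\sqrt n\rfloor$ left singular vectors of the first $T_0$ columns of $\Delta X_a$. The instruments are the $n\times m$ matrices $W_a=Q_a\Delta X_a\Phi$.

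\paragraph{Step 2.} Let $\tilde\beta$ minimize the convex function
\begin{equation}\label{nuc}
\sum_{a=1}^k\Big\|\sk\Big\{W_a'\Big(\tilde Y-\sum_b\beta_b\tilde X_b\Big)\Big\}\Big\|_*.
\end{equation}

\paragraph{Step 3.} Let $\hat E=\tilde Y-\sum_b\tilde\beta_b\tilde X_b$, and let $\hat\mu$ be the smallest eigenvalue of $\hat E'\hat E$. Define the filter
\[
\hat M=\hat\kappa\,(\hat\kappa I+\hat E'\hat E-\hat\mu I)^{-1},\qquad\hat\kappa=\ell\hat\mu/\sqrt n.
\]

To first order, endogeneity adds a multiple of the identity to each moment matrix in (\ref{nuc}), and taking the skew-symmetric part removes it. The trends add a matrix of low rank. The nuclear norm tolerates this because the singular values of $K$ behave like a harmonic series.

\begin{prop}\label{prelim}
Under Assumptions \ref{a1}--\ref{a3}, $\sqrt nT(\tilde\beta-\beta^0)=O_p(m^C)$ for some constant $C$.
\end{prop}

The filter damps each trend in the residual by an amount that depends continuously on its strength. No decision is made about whether a trend is present.

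\subsection{A fully modified low-frequency estimator}

\paragraph{Step 4.} Run Steps 1--3 on the training sample alone, with $T_0$ in place of $T$ and the same $m$ and $\ell$. Mark the outputs with a circle, and put $W_0^\circ=\hat E^\circ\hat M^\circ$. For each unit, form the matrix with entries $m^{-1}\sum_jW^\circ_{a,ij}W^\circ_{b,ij}$, $0\le a,b\le k$. Move each of its eigenvalues to the nearest point of $[1/\log m,\log m]$ and call the result $\hat\Omega_i$. Compute $\hat\rho_i$ and $\hat\sigma_i^2$ from it as in (\ref{rho}).

\paragraph{Step 5.} With diagonal matrices indexed by $i$, set
\[
Z_a=\diag(\hat\sigma_i^{-2})W_a,\quad
\tilde Y^+=\tilde Y-\sum_b\diag(\hat\rho_{ib})W_b,\quad
\hat H=K\hat M-\frac{\tr(K\hat M)}{\tr\hat M}\hat M.
\]
The LFM estimator $\hat\beta$ solves the $k$ linear equations
\[
\Big\langle\hat H,\ Z_a'\Big(\tilde Y^+-\sum_b\hat\beta_b\tilde X_b\Big)\Big\rangle=0,\qquad a=1,\dots,k.
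\]

It is the identity $\tr\hat H=0$ that eliminates the endogeneity bias. The $\hat\rho_i$ and $\hat\sigma_i^2$ affect only the variance, so they may converge slowly.

For standard errors, let
\[
\hat R_a=n^{-1/2}Z_a'\Big(\tilde Y^+-\sum_b\hat\beta_b\tilde X_b\Big)\hat M,\qquad
\hat N_a=\hat R_a-\frac{\tr\hat R_a}{\tr\hat M}\hat M,
\]
and define $k\times k$ matrices by
\[
\hat J_{ab}=\frac{\langle\hat H,Z_a'\tilde X_b\rangle}{nT},\qquad
\hat V_{1,ab}=\frac{\langle\hat N_a,\hat N_b\rangle}{m^2},\qquad
\hat V_{2,ab}=\frac{\langle\hat N_a,\hat N_b'\rangle}{m^2},
\]
\[
\hat\Sigma=\hat J^{-1}\big\{\hat V_1\|\hat H\|_F^2+\hat V_2\tr(\hat H^2)\big\}(\hat J^{-1})'.
\]
All the inverses exist with probability tending to one.

\begin{thm}\label{main}
Under Assumptions \ref{a1}--\ref{a3},
\[
\hat\Sigma^{-1/2}\sqrt nT(\hat\beta-\beta^0)\overset{d}{\longrightarrow}N(0,I_k)
\qquad\text{and}\qquad\|\hat\Sigma\|=O_p(r).
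\]
\end{thm}

Hence $t$ and Wald tests have uniformly correct asymptotic size. The standard errors need no ordering of the units or distance between them, because they average over pairs of frequencies. The next result shows that this robustness has no first-order cost in the BKN setting.

\begin{thm}\label{eff}
Suppose Assumptions \ref{a1}--\ref{a4} hold.
\begin{enumerate}
\item[(a)] For arbitrary loadings, $\hat\Sigma=\nu^2\Xi^{-1}+o_p(1)$ for a scalar $\nu^2\le e_T^{-1}+o_p(1)$. Thus $\hat\Sigma\le\Sigma_{or}+o_p(1)\le\Sigma_{BKN}+o_p(1)$.
\item[(b)] If $\Lambda'\Lambda/n\ge cI$ with probability tending to one, then $\hat\Sigma=\Sigma_{or}+o_p(1)$. If also $\Xi\to\Xi_\infty$, the limit is mixed normal:
\[
\sqrt nT(\hat\beta-\beta^0)\overset{d}{\longrightarrow}MN\big(0,(e_\infty\Xi_\infty)^{-1}\big).
\]
\end{enumerate}
\end{thm}

The gain over $\Sigma_{BKN}$ comes from ordinary weighting. What is new is that the oracle bound holds without a condition on $\Lambda$.

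\section{Further issues}

\subsection{Many trends}

The factor $\sqrt r$ in the rate of Theorem \ref{main} cannot be removed by any estimator.

\begin{prop}\label{lower}
Let $k=1$ and $r\le T$. There are two designs satisfying Assumptions \ref{a1} and \ref{a2} such that, under at least one of them, any given estimator has error at least $c\sqrt r/(\sqrt nT)$ with probability at least $1/4$. The constant $c$ is absolute.
\end{prop}

\subsection{Incidental trends and mixed factors}

Theorem \ref{main} does not restrict the time path of $\Gamma$. It covers unit intercepts, incidental polynomial trends, mixtures of I(0) and I(1) factors, cointegrated factors, and finitely many breaks in the loadings. Each of these only adds to the rank.

Two restrictions remain. The regressors are I(1) without drift, as in the main theorems of BKN, and $\Gamma$ is independent of the idiosyncratic innovations. We do not claim that Assumption \ref{a3}(a) is sharp.

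\section{Conclusion}

Normal inference on a panel cointegrating vector at the optimal rate does not require strong global trends, knowledge of their number, or cross-sectional independence. The LFM estimator delivers it under a joint limit, using convex minimization and linear algebra. In the BKN setting it is asymptotically at least as precise as the weighted estimator that observes the trends. The results are asymptotic. We report no simulations, and the choice of $m$ and $\ell$ in moderate samples remains to be studied.

\appendix
\section*{Appendix}
\renewcommand{\thelem}{A.\arabic{lem}}

Assumptions \ref{a1}--\ref{a3} hold in all lemmas, and $n$ is large. We write $A=O_*(b)$ if $\|A\|=O_p(m^Cb)$ for some constant $C$. For matrices with at most $m$ columns the choice of norm is immaterial. An $O_*(\ell^{-1/2})$ term is $o_p(m^{-C})$ for every $C$, and $n^{-c}\ell^C\to0$ for all $c,C$.

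Let $\F$ be generated by $\Gamma$, the $x_{i0}$, all the $g_t$, and $\{v_t:t\le T_0\}$. The $Q_a$ and all outputs of Step 4 are $\F$-measurable. With $\phi(t)'$ the $t$th row of $\Phi$, put
\[
\tilde v=\sum_tv_t\phi(t)',\quad\tilde g=\sum_tg_t\phi(t)',\quad
\tilde\Gamma=\Gamma\Phi+B^0\tilde g,\quad\tilde U=U\Phi-B^0\tilde g.
\]
Then $\tilde Y=\sum_b\beta_b^0\tilde X_b+\tilde\Gamma+\tilde U$. The matrix $\tilde\Gamma$ is $\F$-measurable and has rank at most $2r$. The matrix $\tilde v$ is independent of $\F$, and its entries are uncorrelated with unit variance.

We use three published results.
\begin{itemize}
\item Mirsky (1960): $\|A-G\|\ge\|\diag\{s_j(A)-s_j(G)\}\|$ in every unitarily invariant norm.
\item Lata{\l}a (2005): a $p\times q$ matrix with independent centered entries and bounded fourth moments has expected operator norm $O(\sqrt p+\sqrt q)$.
\item de Jong (1987, Proposition 3.2): let $\zeta_{ij}=\zeta_{ji}$ be functions of pairs of independent variables, with mean zero given either variable, and let $\sum_{i<j}\zeta_{ij}$ have variance $\tau^2$. Suppose $\sum E\zeta_{ij}^4$, $\sum E\zeta_{ij}^2\zeta_{ih}^2$ and $\sum E\zeta_{ij}\zeta_{jh}\zeta_{hl}\zeta_{li}$, taken over distinct indices, are $o(\tau^4)$. Then $\tau^{-1}\sum_{i<j}\zeta_{ij}\overset d\to N(0,1)$.
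\end{itemize}

\begin{lem}\label{K}
(a) $\|L\phi_j\|\le\sqrt2T/j$, $\|LM_\Phi\|_F^2\le3T^2/m$ and $\|L/T-\Phi K\Phi'\|_F^2\le6/m$.

(b) $\|K\|_F\le1$, $K+K'\ge0$ and $\tr K\le1$.

(c) $\sum_{j>2r}s_j^2(K)\ge c/r$.

(d) If $\rank G\le4r$, then $\|G+d\sk K\|_*\ge\|G\|_*+|d|$ for every real $d$.
\end{lem}

\begin{proof}
The functions $\phi_1,\dots,\phi_{S-1}$ are an orthonormal basis for the periods after $T_0$. The sum of $\phi_j$ over any interval is at most $\sqrt{2S}/j$ in absolute value. So the indicator of an interval has squared distance at most $T_0+2S/m\le3T/m$ from the span of $\Phi$. Every row and column of $L$ is such an indicator, which gives (a). Part (b) follows from $\|L\|_F\le T$ and $L+L'=I+\iota\iota'$, where $\iota$ is a vector of ones.

The singular values of the summation matrix are
\begin{equation}\label{sv}
s_j(L)=\Big\{2\sin\frac{(2j-1)\pi}{4T+2}\Big\}^{-1}.
\end{equation}
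Hence $1/(\pi j)\le s_j(L/T)\le C/j$ and $s_j(L/T)=1/(\pi j)+O(j^{-2}+T^{-1})$. Mirsky's inequality, part (a) and $r/m\to0$ give (c).

By (b), $\|K-\sk K\|_*\le1$. By (a), Mirsky and Cauchy--Schwarz, $\sum_{j\le m}|s_j(K)-s_j(L/T)|\le\sqrt6$. Therefore $\sum_{j\le p}s_j(\sk K)=\pi^{-1}\log p+O(1)$ uniformly in $p\le m$. Mirsky's inequality for the nuclear norm now gives
\[
\|G+d\sk K\|_*-\|G\|_*\ge|d|\Big(\sum_{j>4r}-\sum_{j\le4r}\Big)s_j(\sk K)
=|d|\{\pi^{-1}\log(m/r^2)+O(1)\}.
\]
This is the usual null-space argument of low-rank recovery, and it proves (d).
\end{proof}

\begin{lem}\label{lin}
(a) For any finitely supported real sequence $(f_t)_{t\in\mathbb Z}$,
\[
E\Big\|\sum_tf_t(w_t-\Pi v_t-Bg_t)\Big\|^2\le Cn\sum_t(f_t-f_{t-1})^2.
\]
(b) For nonrandom square matrices $A$ and $G$, the form $\sum_{s,t}G_{st}v_s'Av_t$ has mean $\tr G\tr A$ and variance
\[
\|G\|_F^2\|A\|_F^2+\tr(G^2)\tr(A^2)+O\Big(\|A\|_F^2\sum_tG_{tt}^2\Big)\le C\|G\|_F^2\|A\|_F^2.
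\]
\end{lem}

\begin{proof}
We have $\sum_j\Pi_jz^j-\Pi=(z-1)\sum_{p\ge0}z^p\sum_{j>p}\Pi_j$. On the unit circle this has Frobenius norm at most $C\sqrt n|z-1|$, and the same holds for the $B_j$. Parseval's identity gives (a).

In (b), the first two terms are the variance for Gaussian innovations. Only the products of a vector $v_{it}$ with itself have a variance that depends on higher moments. They are uncorrelated with the other products and account for the third term.
\end{proof}

\begin{lem}\label{def}
There is $\delta\in(0,1/4)$ such that $\sqrt n/T\le n^{-\delta}$ and $Q_aB^a=O_*(n^{1/4-\delta})$ for $a=1,\dots,k$.
\end{lem}

\begin{proof}
Since $\alpha/(2\alpha-1)=1/2+1/(4\alpha-2)$, we can choose $b$ with
\[
\frac1{4\alpha-2}<b<\frac12,\qquad b+\frac12<\liminf\frac{\log T}{\log n}.
\]
Let $p=\lceil n^b\rceil$ and $\mathbf B=(B_0^a,\dots,B_{p-1}^a)$. Let $\mathbf G$ have columns $(g_t',\dots,g_{t-p+1}')'$ for $1\le t\le T_0$. The training differences equal $\mathbf{BG}+\mathbf E$, where $\mathbf E$ contains the idiosyncratic part and the common lags of order $p$ or more.

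Assumption \ref{a2}(c) implies $\sum_j\|\Pi_j\|\le C$. Apply Lata{\l}a's bound to each lag and each of the $k+1$ coordinates of $v_{it}$, and bound the common lags in Frobenius norm by Assumption \ref{a2}(c). This gives
\[
\|\mathbf E\|=O_p(\sqrt n+\sqrt{T_0}+\sqrt{nT_0}\,p^{-\alpha}).
\]
Since $\rank\mathbf{BG}\le rp\le\lfloor\sqrt n\rfloor$, we have $\|Q_a(\mathbf{BG}+\mathbf E)\|\le\|\mathbf E\|$, and so $\|Q_a\mathbf{BG}\|\le2\|\mathbf E\|$. Each entry of $\mathbf{GG}'/T_0-I$ is an average of uncorrelated centered terms with bounded variance. Thus $E\|\mathbf{GG}'/T_0-I\|_F^2\le C(rp)^2/T_0\to0$, and $\|Q_a\mathbf B\|=O_p(\|\mathbf E\|/\sqrt{T_0})$. Finally,
\[
\|Q_aB^a\|\le\sqrt p\,\|Q_a\mathbf B\|+C\sqrt n\,p^{-\alpha}
=O_*\big(\sqrt p+\sqrt{pn/T}+\sqrt n\,p^{1/2-\alpha}\big).
\]
By the choice of $b$, each term is bounded by a power of $n$ strictly below $1/4$.
\end{proof}

Call an $n\times m$ matrix $Z$ \emph{regular with coefficient $P$} if
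\[
Z=P\tilde v+Z^c+O_*(n^{-\delta}),
\]
where $P=O_*(1)$ and $Z^c=O_*(n^{1/4-\delta})$ are $\F$-measurable. Regularity is preserved by sums and by left multiplication with an $\F$-measurable $O_*(1)$ matrix.

\begin{lem}\label{reg}
The matrices $\tilde U$ and $W_a$ are regular with coefficients $\Pi^0$ and $Q_a\Pi^a$. If $Z,Z_1,Z_2$ are any regular matrices with coefficients $P,P_1,P_2$, then:

(a) $R'Z=O_*(n^{1/4-\delta}\|R\|)$ for every $\F$-measurable $R$ with at most $m$ columns.

(b) $Z_1'Z_2=\tilde v'P_1'P_2\tilde v+O_*(n^{1/2-\delta})=\tr(P_1'P_2)I+O_*(\sqrt n)$.

(c) $\tilde X_b=O_*(\sqrt nT)$ and $Z'\tilde X_b/(nT)=n^{-1}\tr(P'\Pi^b)K+O_*(n^{-1/4})$.
\end{lem}

\begin{proof}
Extended by zero, $\phi_j$ has squared differences summing to at most $(\pi j/S)^2$. Lemma \ref{lin}(a) gives $\sum_tw_t\phi(t)'=\Pi\tilde v+B\tilde g+O_*(\sqrt n/T)$. As $\tilde g=O_*(1)$, regularity follows from Lemma \ref{def}.

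For (a), use $E(\|R'P\tilde v\|_F^2|\F)=m\|R'P\|_F^2$. For (b), the same identity bounds products of $P_1\tilde v$ with $Z_2^c$ by $O_*(n^{1/4})$. Also $Z_1^{c\prime}Z_2^c=O_*(n^{1/2-2\delta})$, and products with a remainder are $O_*(n^{1/2-\delta})$. The second equality is Lemma \ref{lin}(b) with $G=\phi_j\phi_l'$, applied given $\F$.

For (c), let $\psi(t)'$ be row $t$ of $L\Phi/T$. The columns of this matrix have norm at most one. Extended by zero, their squared differences sum to at most $C/T$. Lemma \ref{lin}(a) yields
\[
\tilde X_b/T=\Pi^b\sum_{t>T_0}v_t\psi(t)'+R+O_*(\sqrt{n/T}).
\]
Here $R=O_*(\sqrt n)$ is $\F$-measurable and collects the initial values, the common shocks and the $v_t$ with $t\le T_0$. This proves the first claim. By (a) and $T\ge\sqrt n$,
\[
Z'\tilde X_b/T=\tilde v'P'\Pi^b\sum_{t>T_0}v_t\psi(t)'+O_*(n^{3/4}).
\]
Since $\sum_t\phi(t)\psi(t)'=K$, Lemma \ref{lin}(b) shows that the leading term is $\tr(P'\Pi^b)K+O_*(\sqrt n)$.
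\end{proof}

\paragraph{Proof of Proposition \ref{prelim}.}
Put $d=nT(\beta^0-\beta)$. As $\rank(I-Q_a)\le\sqrt n$, we have $n^{-1}\tr(\Pi^{a\prime}Q_a\Pi^b)=\bar\Omega_{ab}+O(n^{-1/2})$. By Lemma \ref{reg} and $\sk I=0$, the $a$th matrix in (\ref{nuc}) equals
\[
\sk(W_a'\tilde\Gamma)+(\bar\Omega d)_a\sk K+O_*(\sqrt n)+\|d\|\,O_*(n^{-1/4}),
\]
uniformly in $d$. The first term has rank at most $4r$. By Lemma \ref{K}(d), the criterion at $\beta$ exceeds its value at $\beta^0$ by at least $(c-o_p(1))\|d\|-O_*(\sqrt n)$. So $d=O_*(\sqrt n)$ at every minimizer.\qed

\begin{lem}\label{filt}
Let $\kappa=\ell\|\Pi^0\|_F^2/\sqrt n$ and $M=\kappa(\kappa I+\tilde\Gamma'\tilde\Gamma)^{-1}$. Then $\hat M-M=O_*(\ell^{-1/2})$ and $\|\tilde\Gamma\hat M\|=O_p(n^{1/4}\ell^{1/2})$. For every regular $Z$,
\begin{equation}\label{key}
n^{-1/2}Z'\tilde\Gamma\hat M=O_*(n^{-\delta}\ell^{1/2}).
\end{equation}
\end{lem}

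\begin{proof}
Note that $\kappa\asymp\ell\sqrt n$. By Proposition \ref{prelim} and Lemma \ref{reg}(c), $\hat E=\tilde\Gamma+\hat U$ with $\hat U=\tilde U+O_*(1)$. Let $R$ be an $\F$-measurable matrix with $2r$ orthonormal columns whose span contains the columns of $\tilde\Gamma$. Lemma \ref{reg} gives $R'\hat U=O_*(n^{1/4})$ and $\hat U'\hat U=\|\Pi^0\|_F^2I+O_*(\sqrt n)$. With $G=R'\hat E$,
\[
\hat E'\hat E=G'G+\hat U'M_R\hat U=G'G+\|\Pi^0\|_F^2I+O_*(\sqrt n).
\]
Since $G'G$ is singular, $\hat\mu=\|\Pi^0\|_F^2+O_*(\sqrt n)$. Hence $\hat\kappa/\kappa=1+O_*(n^{-1/2})$ and $\hat\kappa\hat M^{-1}=\kappa I+G'G+O_*(\sqrt n)$.

Next, $G=R'\tilde\Gamma+O_*(n^{1/4})$. Uniformly over unit vectors $z$,
\[
\big|\|Gz\|^2-\|\tilde\Gamma z\|^2\big|\le O_*(n^{1/4})\|\tilde\Gamma z\|+O_*(\sqrt n)
\le O_*(\ell^{-1/2})(\kappa+\|\tilde\Gamma z\|^2).
\]
It follows that $(1-\epsilon)M\le\hat M\le(1+\epsilon)M$ with $\epsilon=O_*(\ell^{-1/2})$, whatever the size of $\tilde\Gamma$. This gives the first claim. Since $\hat M^2\le\hat M$,
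\[
\|\tilde\Gamma\hat M\|^2\le(1+\epsilon)\|\tilde\Gamma M\tilde\Gamma'\|\le(1+\epsilon)\kappa.
\]
For (\ref{key}), write $Z'\tilde\Gamma\hat M=(Z'R)(R'\tilde\Gamma\hat M)$ and use Lemma \ref{reg}(a).
\end{proof}

The matrix $M$ is $\F$-measurable, $0\le M\le I$, and $\rank(I-M)\le2r$.

\begin{lem}\label{pilot}
$n^{-1}\sum_i\{\|\hat\rho_i-\rho_i\|^2+(\hat\sigma_i^{-2}-\sigma_i^{-2})^2\}=O_p(m^{-1/5})$.
\end{lem}

\begin{proof}
Assumption \ref{a3} also holds with $T_0$ in place of $T$, so the preceding results apply to the training sample. In this proof all symbols, including $\F$, refer to that sample. We claim that $\|W_a-\Pi^a\tilde v\|_F^2=O_p(nr)$ for $a=0,\dots,k$.

For $a\ge1$ this follows from regularity and $E\|(I-Q_a)\Pi^a\tilde v\|_F^2\le Cm\sqrt n$. For $a=0$,
\[
\hat E\hat M-\Pi^0\tilde v=\tilde\Gamma\hat M+(\hat U-\Pi^0\tilde v)\hat M+\Pi^0\tilde v(\hat M-M)-\Pi^0\tilde v(I-M).
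\]
The first three terms have Frobenius norm $o_p(\sqrt n)$. The last has conditional second moment $\|\Pi^0\|_F^2\|I-M\|_F^2\le Cnr$. This proves the claim.

If $\Pi^a\tilde v$ were used in Step 4, each entry of the matrix for unit $i$ would be unbiased with variance $O(1/m)$, by Lemma \ref{lin}(b). Cauchy--Schwarz and the claim give $n^{-1}\sum_i\|\hat\Omega_i-\Omega_i\|_F=O_p(\sqrt{r/m})=O_p(m^{-1/4})$ before the eigenvalues are moved. Moving them is the Frobenius projection on a convex set containing $\Omega_i$, so the bound persists. On that set the map $\Omega_i\mapsto(\rho_i,\sigma_i^{-2})$ is bounded and Lipschitz, with constants at most $(\log m)^C$. The result follows.
\end{proof}

Put $U^+=\tilde U-\sum_b\diag(\hat\rho_{ib})W_b$. The matrices $Z_a$ of Step 5 and $U^+$ are regular, with coefficients
\[
P_a=\diag(\hat\sigma_i^{-2})Q_a\Pi^a,\qquad P_+=\Pi^0-\sum_b\diag(\hat\rho_{ib})Q_b\Pi^b.
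\]
Let $A_a=P_a'P_+$. A bar denotes the nonrandom version with the true $\rho_i,\sigma_i^2$ and with every $Q_b$ replaced by $I$. The barred matrices have bounded operator norm, and the unbarred ones have norm at most $(\log m)^C$. Lemma \ref{pilot} and $\|I-Q_b\|_F\le n^{1/4}$ give
\begin{equation}\label{A}
\|A_a-\bar A_a\|_F=o_p(\sqrt n),\qquad n^{-1}\tr(P_a'\Pi^b)=\Xi_{ab}+o_p(1).
\end{equation}
Define
\[
N_a=\frac{\tilde v'A_a\tilde v-\tr(A_a)I}{\sqrt n},\qquad
V_{1,ab}=\frac{\langle\bar A_a,\bar A_b\rangle}n,\qquad
V_{2,ab}=\frac{\langle\bar A_a,\bar A_b'\rangle}n,
\]
and put $\Theta(G)=V_1\|G\|_F^2+V_2\tr(G^2)$.

\begin{lem}\label{clt}
Let $G\ne0$ be an $\F$-measurable $m\times m$ matrix.

(a) $c\|G\|_F^2I\le\Theta(G)\le C\|G\|_F^2I$.

(b) Given $\F$, the law of $\Theta(G)^{-1/2}(\langle G,N_a\rangle)_{a\le k}$ converges in probability to $N(0,I_k)$.

(c) $m^{-2}\langle N_a,N_b\rangle=V_{1,ab}+o_p(1)$ and $m^{-2}\langle N_a,N_b'\rangle=V_{2,ab}+o_p(1)$.
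\end{lem}

\begin{proof}
(a) We have $\Theta(G)=(V_1+V_2)\|G-\sk G\|_F^2+(V_1-V_2)\|\sk G\|_F^2$. The upper bound is clear. For a unit vector $z\in\mathbb R^k$, let $\bar P=\sum_az_a\bar P_a$ and $D=(\bar P',\bar P_+')'$. Then
\[
z'(V_1\pm V_2)z=\frac{\|\bar P'\bar P_+\pm\bar P_+'\bar P\|_F^2}{2n}
=\frac1{2n}\Big\|D'\begin{pmatrix}0&I\\\pm I&0\end{pmatrix}D\Big\|_F^2\ge s_{2n}(D)^4.
\]
Up to permutations, $D$ is $\Pi$ premultiplied by a block diagonal matrix. Its $i$th block has rows $(0,\sigma_i^{-2}z')$ and $(1,-\rho_i')$, and singular values bounded away from zero. Hence $s_{2n}(D)\ge c$.

(b) By (\ref{A}), there are $\epsilon_n\to0$ such that the event $\{\max_a\|A_a-\bar A_a\|_F\le\epsilon_n\sqrt n\}\in\F$ has probability tending to one. Fix any sequence of realizations in these events and any sequence of unit vectors $z$. Put $A=\sum_az_aA_a$ and $N=\sum_az_aN_a$.

The variable $\langle G,N\rangle$ is a centered quadratic form in the $v_{it}$ with matrix $n^{-1/2}\Phi G\Phi'\otimes A$. Since $\|\phi(t)\|^2\le2m/S$, we have $\sum_t(\Phi G\Phi')_{tt}^2\le Cm^2\|G\|_F^2/T$. By Lemma \ref{lin}(b) the variance is $z'\Theta(G)z+o(\|G\|_F^2)$, and the products of a $v_{it}$ with itself are negligible.

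Symmetrize the matrix and delete its diagonal $(k+1)\times(k+1)$ blocks. The result $\mathbf A$ satisfies $\|\mathbf A\|\le2\|G\|\|A\|/\sqrt n$ and $\|\mathbf A\|_F\asymp\|G\|_F$. So $\|\mathbf A\|/\|\mathbf A\|_F\to0$. In terms of its blocks, the first two sums in de Jong's condition are bounded by
\[
C\sum_i\Big(\sum_j\|\mathbf A_{ij}\|_F^2\Big)^2\le C\|\mathbf A\|^2\|\mathbf A\|_F^2.
\]
The third is a constant times $\tr\mathbf A^4\le\|\mathbf A\|^2\|\mathbf A\|_F^2$, apart from terms with a repeated index, which obey the displayed bound. All three are $o(\|\mathbf A\|_F^4)$. The Cram\'er--Wold device gives (b).

(c) Keep the same conditioning and fix a sign. For $j<l$, let $\chi_{jl}$ be $N_{jl}\pm N_{lj}$ divided by its standard deviation. The variance before this scaling is $2z'(V_1\pm V_2)z+o(1)$, uniformly in $j,l$. The proof of (b) applies to every sequence $G$. Hence any two distinct $\chi_{jl}$ are asymptotically independent standard normals, uniformly over the indices.

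For fixed $x$, the average of $\min(\chi_{jl}^2,x)$ therefore converges in mean square to $E\min(\chi^2,x)$, where $\chi\sim N(0,1)$. As $E\chi_{jl}^2=1$, the average of the excess over $x$ has expectation tending to $1-E\min(\chi^2,x)$. Letting $x\to\infty$ shows that the average of the $\chi_{jl}^2$ tends to one in probability. The diagonal of $N$ contributes $O_p(m)$ to $\|N\|_F^2$, so
\[
\|N\|_F^2\pm\langle N,N'\rangle=m^2z'(V_1\pm V_2)z+o_p(m^2).
\]
Polarization in $z$ gives (c).
\end{proof}

\paragraph{Proof of Theorem \ref{main}.}
Define $H$ like $\hat H$, with $M$ in place of $\hat M$, and put $e=\tr(KMK')$. Both are $\F$-measurable, and $\hat H-H=O_*(\ell^{-1/2})$. Lemma \ref{K}(b) gives $0\le\tr(KM)\le1$, and $\tr M\ge m-2r$. Since $\rank(K-KM)\le2r$, Lemma \ref{K}(c) applies, and we obtain
\begin{equation}\label{H}
\|H-KM\|_F\le C/\sqrt m,\qquad\langle H,K\rangle=e+O(1/m),\qquad1\ge e\ge\|KM\|_F^2\ge c/r.
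\end{equation}
Let $\nu=\|H\|_F/e$. By (\ref{H}),
\begin{equation}\label{nu}
\nu^2=(1+o(1))\|KM\|_F^2/e^2\le(1+o(1))/e\le Cr.
\end{equation}

\emph{The estimator.} By its definition,
\[
\hat J\sqrt nT(\hat\beta-\beta^0)=n^{-1/2}\big(\langle\hat H,Z_a'\tilde\Gamma\rangle+\langle\hat H,Z_a'U^+\rangle\big)_{a\le k}.
\]
Lemma \ref{reg}(c), (\ref{A}) and (\ref{H}) give $\hat J=e\{\Xi+o_p(1)\}$. Write $\hat H=(K-\hat cI)\hat M$, where $\hat c=O_p(1)$. By (\ref{key}),
\[
n^{-1/2}\langle\hat H,Z_a'\tilde\Gamma\rangle=\langle K-\hat cI,\,n^{-1/2}Z_a'\tilde\Gamma\hat M\rangle=O_*(\ell^{-1/2}).
\]
By Lemma \ref{reg}(b), $N_a=O_*(1)$ and $\tr\hat H=0$,
\[
n^{-1/2}\langle\hat H,Z_a'U^+\rangle=\langle\hat H,N_a\rangle+O_*(n^{-\delta})=\langle H,N_a\rangle+O_*(\ell^{-1/2}).
\]
Consequently
\begin{equation}\label{rep}
\nu^{-1}\sqrt nT(\hat\beta-\beta^0)=\Xi^{-1}\big(\langle H,N_a\rangle\big)_{a\le k}/\|H\|_F+o_p(1).
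\end{equation}
By Lemma \ref{clt}, the leading term is asymptotically normal given $\F$. Its covariance is $\Sigma_*=\Xi^{-1}\Theta(H)\Xi^{-1}/\|H\|_F^2$, whose eigenvalues lie in $[c,C]$. In particular $\sqrt nT(\hat\beta-\beta^0)=O_p(\sqrt r)$.

\emph{The standard errors.} This rate, Lemma \ref{reg} and Lemma \ref{filt} give, in Frobenius norm,
\[
\hat R_a=n^{-1/2}\tr(A_a)\hat M+N_a-N_a(I-M)+O_p(\sqrt r).
\]
Expanding $I-M$ in its at most $2r$ eigenvectors with nonzero eigenvalue, Lemma \ref{lin}(b) and (\ref{A}) give $\|N_a(I-M)\|_F^2=O_p(mr)$. They also give $\tr N_a=O_p(\sqrt m)$. The linear map $G\mapsto G-\hat M\tr G/\tr\hat M$ annihilates $\hat M$. In Frobenius norm it is bounded by $1+m/\tr\hat M=O_p(1)$, and it changes $N_a$ by $O_p(1)$. Hence $\|\hat N_a-N_a\|_F=O_p(\sqrt{mr})=o_p(m)$.

Lemma \ref{clt}(c) now yields $\hat V_1=V_1+o_p(1)$ and $\hat V_2=V_2+o_p(1)$. Therefore $\nu^{-2}\hat\Sigma=\Sigma_*+o_p(1)$. Together with (\ref{nu}) and (\ref{rep}), this proves the theorem.\qed

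\paragraph{Proof of Theorem \ref{eff}.}
Assumption \ref{a4}(b) implies $\bar P_+\bar P_+'=\diag(\sigma_i^2)$ and $\bar P_+\Pi^{b\prime}=0$ for $b\ge1$. Thus $V_1=\Xi$, $V_2=0$ and $\Sigma_*=\Xi^{-1}$. Since $r$ is fixed, $\hat\Sigma=\nu^2\Xi^{-1}+o_p(1)$. It remains to compare $\nu^2$ with $1/e_T$. Note that $e_T\ge c$ by (\ref{sv}).

Let $\tilde F=\Phi'F$. The functional central limit theorem gives $T/s_r(F)=O_p(1)$. Since $F=L'\eta$ and $\eta_t$ has bounded spectral density, Lemma \ref{K}(a) gives $\|M_\Phi F\|_F=O_p(T/\sqrt m)$. Hence $T/s_r(\tilde F)=O_p(1)$ and $\|\Phi\Pj_{\tilde F}\Phi'-\Pj_F\|=o_p(1)$. Using Lemma \ref{K}(a) once more,
\begin{equation}\label{eT}
\|KM_{\tilde F}\|_F^2=e_T+o_p(1).
\end{equation}

We next show that the stationary common part of $u_t$ costs nothing. Row $j$ of $\tilde F$ has second moment $O(T^2/j^2)$. So $\tilde g\tilde F=O_p(T\log m)$ and $\tilde g\Pj_{\tilde F}=O_p(\log m)$. Also $E\|K\tilde g'\|_F^2\le r$, and $\tilde g\tilde g'/m\overset p\to I$ by the calculation in Lemma \ref{lin}(b). If $\Pj_2$ is the projection on the columns of $M_{\tilde F}\tilde g'$, then
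\[
\|K\Pj_2\|_F\le\|KM_{\tilde F}\tilde g'\|_F/s_r(M_{\tilde F}\tilde g')=O_p(m^{-1/2}\log m).
\]
The rows of $\tilde\Gamma=\Lambda\tilde F'+B^0\tilde g$ lie in the range of $\Pj_{\tilde F}+\Pj_2$, and $M$ is the identity on the orthogonal complement. Hence $M\ge M_{\tilde F}-\Pj_2$, and $e\ge e_T-o_p(1)$ by (\ref{eT}). With (\ref{nu}) this proves (a).

For (b), $\|\Lambda\tilde F'M\|\le\sqrt\kappa+\|B^0\tilde g\|=O_*(\sqrt n)$. Strong loadings then give $\Pj_{\tilde F}M=O_*(1/T)$. In Frobenius norm,
\[
KM=K(M_{\tilde F}-\Pj_2)+K(\Pj_{\tilde F}+\Pj_2)M=KM_{\tilde F}+o_p(1).
\]
So both $\|KM\|_F^2$ and $e=\langle KM,K\rangle$ equal $e_T+o_p(1)$, and $\nu^2=1/e_T+o_p(1)$. The mixed normal limit follows from (\ref{rep}), because the normal approximation holds given $\F$ and $e_T$ is $\F$-measurable.\qed

\paragraph{Proof of Proposition \ref{cup}.}
Put $\bar X=X/(\sqrt nT)$, $f_T=\|F\|^2/T^2$ and $E(h)=U+\Gamma-h\bar X$. Second-moment calculations give $\|\bar X\|_F^2=f_T+1/2+o_p(1)$ and $\langle\bar X,\Gamma\rangle=sf_T+o_p(1)$. The normalized error $\hat h=\sqrt nT(\hat\beta_{Cup}-\beta^0)$ minimizes $\|E(h)\|_F^2-\varphi(h)$, where $\varphi(h)=\|E(h)\|^2$ is convex.

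For fixed $h$, almost surely $\varphi'(h)=-2\|E(h)\|\,p'\bar Xq$, where $p$ and $q$ are the leading singular vectors of $E(h)$. Suppose first that $E(h)$ is replaced by $U$. By rotational invariance, $p'\bar Xq$ then has conditional second moment $\|\bar X\|_F^2/(nT)$. As $\|U\|=O_p(\sqrt n+\sqrt T)$, the derivative would be $o_p(1)$. Given $(F,X)$, the matrix $E(h)$ is a shift of the Gaussian matrix $U$ by a matrix of Frobenius norm $O_p(1)$. The law of $(F,X,E(h))$ is therefore contiguous to that of $(F,X,U)$, and $\varphi'(h)=o_p(1)$.

By convexity, all one-sided derivatives of $\varphi$ on $[-c,c]$ are uniformly $o_p(1)$. On the event $|\hat h|\le c$, the first-order condition gives
\[
\hat h=\frac{sf_T+\langle\bar X,U\rangle}{f_T+1/2}+o_p(1).
\]
Here $\langle\bar X,U\rangle=O_p(1)$ does not depend on $s$, and $f_T$ has an almost surely positive limit in distribution. Letting $s\to\infty$ completes the proof.\qed

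\paragraph{Proof of Proposition \ref{lower}.}
Let the $x_i$ be independent standard Gaussian random walks started at zero, and let the $u_{it}$ be iid $N(0,1)$. Let $F$ consist of the first $r$ right singular vectors of $L$, and let $\Gamma=\Lambda F'$ with iid $N(0,T^2)$ loadings. Take these three arrays to be independent. Given $X$, the rows of $Y$ are independent $N(\beta^0x_i,I+T^2FF')$. By (\ref{sv}), the Kullback--Leibler divergence between $\beta^0=0$ and $\beta^0=d$ is
\[
\frac{nd^2}2\tr\{L(I+T^2FF')^{-1}L'\}\le\frac{nd^2}2\Big(1+\sum_{j>r}s_j^2(L)\Big)\le\frac{Cnd^2T^2}r.
\]
For $d=2c\sqrt r/(\sqrt nT)$ with $c$ small, Pinsker's inequality bounds the total variation distance by $1/2$. The two probabilities of an error of at least $d/2$ then sum to at least $1/2$.\qed

\section*{References}
\small\parindent=0pt\parskip=2pt

Armstrong, T., Weidner, M., Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

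Avarucci, M., Zaffaroni, P. (2019). Robust nearly-efficient estimation of large panels with factor structures. arXiv:1902.11181.

Bai, J., Kao, C., Ng, S. (2009). Panel cointegration with global stochastic trends. \emph{J. Econometrics} 149. Numbering as in arXiv:0805.1768.

Bai, J., Ng, S. (2004). A PANIC attack on unit roots and cointegration. \emph{Econometrica} 72.

Beyhum, J., Gautier, E. (2023). Factor and factor loading augmented estimators for panel regression. \emph{J. Bus. Econ. Statist.} 41. arXiv:2010.01837.

Chen, K., Freeman, H. (2026). Linear regression with common unobserved heterogeneity. arXiv:2610.25589.

Chernozhukov, V., et al.\ (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics J.} 21.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75.

Higgins, A. (2021). Fixed $T$ estimation of linear panel data models with interactive fixed effects. arXiv:2110.05579.

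Huang, W., Jin, S., Phillips, P.C.B., Su, L. (2021). Nonstationary panel models with latent group structures and cross-section dependence. \emph{J. Econometrics} 221.

Lata{\l}a, R. (2005). Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133.

Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. \emph{Quart. J. Math.} 11.

Moon, H.R., Weidner, M. (2018). Nuclear norm regularized estimation of panel regression models. arXiv:1810.10987.

M\"uller, U., Watson, M. (2008). Testing models of low-frequency variability. \emph{Econometrica} 76.

Ng, S., Gospodinov, N. (2026). Cross-section estimation of long-run relations using time-compressed data. arXiv:2608.25901.

Norkut\.e, M., Sarafidis, V., Yamagata, T., Cui, G. (2021). Instrumental variable estimation of dynamic linear panel data models with defactored regressors and a multifactor error structure. \emph{J. Econometrics} 220.

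Peng, B., Su, L., Westerlund, J., Yang, Y. (2021). Interactive effects panel data models with general factors and regressors. arXiv:2111.11506.

Phillips, P.C.B. (2014). Optimal estimation of cointegrated systems with irrelevant instruments. \emph{J. Econometrics} 178.

Phillips, P.C.B., Hansen, B. (1990). Statistical inference in instrumental variables regression with I(1) processes. \emph{Rev. Econ. Stud.} 57.

Robertson, D., Sarafidis, V. (2015). IV estimation of panels with factor residuals. \emph{J. Econometrics} 185.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

\end{document}
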